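# Finite equivalents of bounded size for convex minimum cost flow problems on infinite networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow problems on infinite networks are usually studied through finite truncations, and no truncation size suffices for all data. We prove that a finite network of universally bounded size can replace the infinite one. Consider a countable directed network with finite degrees, finite capacities, arbitrary supplies, and continuous nondecreasing convex costs. View its optimal cost as a function of the supplies at $k$ chosen nodes, and subtract a supporting affine function. The result is reproduced, up to a factor $1+\varepsilon$ in the supplies and at all scales at once, by a convex cost network whose size depends only on $k$ and $\varepsilon$. The same holds for finite directed networks with arbitrary nonnegative closed convex costs vanishing at zero, and for multicommodity flows in finite undirected networks with such costs. The proof rounds node prices in covering networks, and then superimposes networks that operate at different scales. We apply the result to an infinite-horizon shortest path problem. Finally, we show that it fails for hypernetworks: there is one with three terminals and linear costs that no finite hypernetwork reproduces within any constant factor.

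## 1 Introduction

We ask how large a finite network must be in order to stand in for an infinite one. The question arises in infinite-horizon planning, where the future affects current decisions only through the optimal cost of a tail network, attached to the present at a few nodes.

The planning horizon method keeps finitely many layers of the network and merges the rest into one artificial node. Nourollahi and Ghate [13] showed, for convex costs, that the optimal values of these truncations converge. They used this to carry finite-dimensional duality over to infinite networks and hypernetworks; the linear case with integer data is due to Sharkey and Romeijn [16]. The number of layers needed depends on the data, however, and is unbounded even along a single ray. Corrections for such end effects go back at least to Grinold [9]. One would like a finite *network* that represents the whole tail, with a size that does not depend on the tail.

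Such reductions are classical for two special costs. For quadratic costs on a finite undirected network, Kron reduction eliminates all nodes except the $k$ terminals [7]. For capacities without costs, Hagerup et al. [11] gave an exact equivalent whose size depends only on $k$. For other convex costs, the known results are conditional or negative. Van der Schaft et al. [15] gave conditions under which nonlinear Kron reduction is possible. Kalman and Krauthgamer [12] ruled out a star-triangle rule for $\ell_p$ flow metrics unless $p\in\{1,2,\infty\}$. Three-terminal networks with a nonquadratic power law have no exact equivalents of bounded size with the same exponent [8]. For undirected multicommodity flows with capacities only, Andoni et al. [1] asked for $(1+\varepsilon)$-equivalents of bounded size, and Chen and Tan [6] showed that contracting nodes cannot always produce them when $k=6$.

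General convex costs add a difficulty that all these homogeneous models lack. A network can route small supplies, large supplies, and everything in between in unrelated ways. One graph of bounded size must imitate all these regimes, of which there may be infinitely many.

### 1.1 Our contributions and paper organization

Section 2 states our main results: $(1+\varepsilon)$-equivalents of bounded size exist for infinite directed networks (Theorem 2.1), and for finite networks with arbitrary cost laws (Theorem 2.2). The multicommodity part of the latter contains the setting of [1] as the case of costs in $\{0,\infty\}$. These are structural results. The equivalent network depends on all the data, and our size bound is a tower of four exponentials.

Section 3 dualizes the problem for linear costs and reduces it to prices of a single order of magnitude. Section 4 handles finitely many price scenarios by passing to a covering network before contracting. Section 5 handles all scenarios together. It splits the network by flow scale and shows that the resulting pieces can share one bounded set of nodes. Section 6 passes to convex costs and infinite networks. Section 7 gives an application in which the size bound is independent of the discount factor. Section 8 proves that the size must grow with $1/\varepsilon$, and that hypernetworks admit no such reduction.

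Several tools are borrowed. Merging nodes with equal dual values over a finite list of scenarios comes from [1, 11]. Our covers are voltage graphs [10], and the rounding in them is a discrete version of averaging with a box spline [4]. The overlapping windows in Section 5 are a form of the shifting technique [2].

## 2 Problem formulation

Let $\mathcal G=(\mathcal N,\mathcal A)$ be a countable directed network in which every node has finite degree. Node $i$ has supply $b_i\in\mathbb R$. Arc $e$ has capacity $u_e<\infty$ and a continuous, convex, nondecreasing cost $c_e$ on $[0,u_e]$ with $c_e(0)=0$. This is the model of [13], without their summability hypothesis on costs.

Fix a set $T$ of $k$ nodes, called terminals. For $d\in\mathbb R^T$, extended by zero to $\mathcal N$, define

$$V(d)\triangleq\inf\Big\{\sum_e c_e(x_e):\ \sum_{e\text{ leaves }i}x_e-\sum_{e\text{ enters }i}x_e=b_i+d_i\ \ \forall i\in\mathcal N,\quad 0\le x\le u\Big\}.$$

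We assume that $V(0)<\infty$ and that $\pi$ is a subgradient of $V$ at $0$. The reduced value function is

$$\hat V(d)\triangleq V(d)-V(0)-\pi\cdot d .$$

This is only a normalization. The function $V$ is convex and lower semicontinuous (see Section 6), and its domain is bounded. So if it is finite anywhere, it has a minimizer, and adding that minimizer to $b$ allows $\pi=0$. When $b=0$ and $\pi=0$, we have $\hat V=V$.

A *cost law* is a lower semicontinuous convex function $c:[0,\infty)\to[0,\infty]$ with $c(0)=0$. Infinite values encode capacities. Let $G$ be a finite network with $k$ terminals and a cost law on each link. We consider two settings.

* **Directed.** The vector $d$ lists supplies at the terminals and sums to zero. Other nodes have no supply.
* **Undirected multicommodity.** The vector $d\ge0$ lists a demand for each ordered pair of distinct terminals. Each demand is routed along paths, and a link's cost law is applied to its total load.

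In both settings, $F_G(d)$ denotes the minimum cost. For $\mu\ge1$, two functions $F,F'$ are *$\mu$-equivalent* if

$$F(d/\mu)\le F'(d)\le F(\mu d)\quad\text{for all }d. \tag{1}$$

This relation is symmetric. We measure error in the argument because $F$ may jump to $\infty$. If $F(\theta d)\le\theta^qF(d)$ for all $\theta\ge1$, then (1) also bounds the relative error in the value by the factor $\mu^q$.

**Theorem 2.1 (Infinite networks).** *For every $k$ and $\varepsilon>0$ there is a number $n(k,\varepsilon)$ with the following property. For all $\mathcal G,T,\pi$ as above, there is a directed network $H$ with cost laws, terminals $T\cup\{o\}$, and at most $n(k,\varepsilon)$ nodes, such that $\hat V$ is $(1+\varepsilon)$-equivalent to $d\mapsto F_H\big(d,-\sum_i d_i\big)$.*

**Theorem 2.2 (Finite networks).** *In either of the two settings, for every finite network $G$ with cost laws and $k$ terminals, there is a network $H$ of the same kind, with at most $n(k,\varepsilon)$ nodes, such that $F_G$ and $F_H$ are $(1+\varepsilon)$-equivalent.*

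Parallel links can be merged by infimal convolution of their laws, so $H$ needs at most $n(k,\varepsilon)^2$ links. For $\varepsilon\le1/2$, the proof gives $n(k,\varepsilon)\le\exp\exp\exp\exp\big((k/\varepsilon)^{O(1)}\big)$.

## 3 Linear networks and their duals

In Sections 3–5, $k\ge2$, $1/\varepsilon\ge10$ is an integer, and $\lambda\triangleq1+\varepsilon$. A *constant* is a number depending only on $k$ and $\varepsilon$. The two settings are treated together.

A *linear network* is a finite network, possibly with parallel links, in which link $e$ has a capacity $0<u_e<\infty$ and a unit cost $t_e\ge0$, called its length. It is *rational* if its lengths are rational. A *route* is a path from one terminal to another with no terminal in its interior. A *flow* assigns amounts $f_P\ge0$ to routes, within the capacities, and its *mass* is $\sum f_P$.

A reward matrix $D\ge0$ pays $D_P\triangleq D_{ij}$ per unit sent on a route $P$ from $i$ to $j$. By linear programming duality, the maximum profit is

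$$\Pi_G(D)\triangleq\max_f\sum_Pf_P\big(D_P-t(P)\big)=\min\Big\{\sum_eu_e(\ell_e-t_e)^+:\ \ell\ge0,\ \ell(P)\ge D_P\ \ \forall P\Big\}. \tag{2}$$

Let $\operatorname{cap}(G)$ be the sum, over terminals, of the capacities of their incident links. We use the following immediate facts without comment.

* $\Pi_G$ is nondecreasing and convex, and $\Pi_G(0)=0$. Hence $\theta\Pi_G(D)\le\Pi_G(\theta D)$ for $\theta\ge1$.
* Profits add over a *union* of networks, meaning networks that share only their terminals.
* Removing $\gamma$ units of capacity in total lowers $\Pi_G(D)$ by at most $\gamma\max D$.
* Every flow has mass at most $\operatorname{cap}(G)$.
* Identifying nonterminal nodes does not lower the profit.

In the directed setting, call $D$ *admissible* if $D_{ij}=(y_i-y_j)^+$ for some $y\in\mathbb R^T$, and put $\langle D,d\rangle\triangleq y\cdot d$. In the undirected setting, call $D$ admissible if it is a pseudometric, and put $\langle D,d\rangle\triangleq\sum D_{ij}d_{ij}$. Admissible matrices satisfy the triangle inequality, and

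$$F_G(d)=\sup_{D\text{ admissible}}\ \langle D,d\rangle-\Pi_G(D). \tag{3}$$

Indeed, in the directed case, decomposing arc flows into routes and cycles shows that $\Pi_G(D)$ is the convex conjugate of the polyhedral function $F_G$ at $y$. In the undirected case, cutting paths at terminals gives "$\ge$". For "$\le$", linear programming duality gives
$$F_G(d)=\sup_{\ell\ge0}\ \sum d_{ij}\operatorname{dist}_\ell(i,j)-\sum u_e(\ell_e-t_e)^+,$$
and we take $D$ to be $\operatorname{dist}_\ell$, truncated at a large number. Formula (3) remains valid when some capacities are infinite.

Sort the positive entries of $D$, and cut the list wherever two consecutive entries have ratio greater than $4k/\varepsilon$. This gives classes $1,2,\dots$ in increasing order. Let $D^r$ keep the entries of class $r$ and be zero elsewhere.

**Lemma 3.1 (Separation of price scales).** *For every linear network and every admissible $D$,*
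$$\Pi(D)\le\sum_r\Pi(D^r)\le\Pi(\lambda D).$$

*Proof.* For the first inequality, split an optimal flow according to the class of the reward.

For the second, let $\ell$ be optimal in (2) for $\lambda D$. By the triangle inequality, $\operatorname{dist}_\ell(i,j)\ge\lambda D_{ij}$ for all terminals $i,j$. It suffices to find $\ell^r\ge0$ with $\sum_r\ell^r\le\ell$ and $\ell^r(P)\ge D^r_P$, since then $\sum_r(\ell^r_e-t_e)^+\le(\ell_e-t_e)^+$.

Let $\rho_0=0$, and let $\rho_r$ be twice the largest entry of class $r$. Let $P$ be a route from $i$ to $j$, with $D_{ij}$ in class $r$. Then $2k\rho_{r-1}\le\varepsilon D_{ij}$.

*Directed case.* Define
$$Y(x)\triangleq\max\Big\{\lambda\min y,\ \max_{h\in T}\big(\lambda y_h-\operatorname{dist}_\ell(h,x)\big)\Big\}.$$
Then $Y=\lambda y$ on $T$, and $Y$ drops by at most $\ell_e$ along arc $e$. Let $Z_r$ be the set of reals whose distance from $\{\lambda y_h:h\in T\}$ lies in $(\rho_{r-1},\rho_r]$. Let $\ell^r_e$ be the measure of the part of $Z_r$ through which $Y$ drops along $e$. Along $P$, the function $Y$ drops through all of $[\lambda y_j,\lambda y_i]$. All of this interval, except a set of measure at most $2k\rho_{r-1}$, lies in $Z_r$. Hence $\ell^r(P)\ge D_{ij}$.

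*Undirected case.* View link $e$ as a segment of length $\ell_e$. Let $Z_r$ be the set of points whose distance from $T$ lies in $(\rho_{r-1},\rho_r]$, and let $\ell_e^r$ be the length of $e\cap Z_r$. If $P$ reaches distance $\rho_r$ from $T$, then $\ell^r(P)\ge\rho_r-\rho_{r-1}\ge D_{ij}$. Otherwise, the part of $P$ outside $Z_r$ lies in $k$ balls of radius $\rho_{r-1}$. The 1-Lipschitz function $\operatorname{dist}_\ell(i,\cdot)$ maps $P$ onto a set containing $[0,\lambda D_{ij}]$. It maps these balls into a set of measure at most $2k\rho_{r-1}$. Again $\ell^r(P)\ge D_{ij}$. ∎

Put $R\triangleq2(4k/\varepsilon)^{k^2}$. A *test* is a nonzero reward matrix whose positive entries are integer powers of $\lambda$ and differ by a factor of at most $R$. Its *scale* $v(D)$ is its least positive entry, and its *shape* is $D/v(D)$. The number $N$ of shapes is a constant. Rounding the entries of any $D^r$ up to powers of $\lambda$ gives a test.

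## 4 Rounding prices in covering networks

Routes never pass through terminals. In Sections 4 and 5 we may therefore split each terminal into leaves, one per incident link. These leaves are called *ports* and carry the terminal's name. All other nodes are *inner*.

Orient undirected links arbitrarily. For a real number $\xi$, let $[\xi]\triangleq\xi^+$ in the directed setting and $[\xi]\triangleq|\xi|$ in the undirected setting. The *increment* of a node function on a link is its value at the head minus its value at the tail.

Let $G$ be rational, let $D$ be a test, and let $\ell$ be a rational optimal solution in (2). For each terminal $i$, define the *potential* $y^{D,i}(x)$ as the $\ell$-distance from the ports of $i$ to $x$, truncated at $Rv(D)$. It has three properties:

* it is zero on the ports of $i$;
* it is at least $D_{ij}$ on the ports of $j$;
* its increments satisfy $[\xi_e]\le\ell_e$.

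We will also use that $D_{ij}-\varepsilon v(D)/2\ge D_{ij}/\lambda$ whenever $D_{ij}>0$.

**Lemma 4.1 (Finitely many tests).** *For each $M$ there is a number $m=m(M,k,\varepsilon)$ with the following property. Given a rational linear network $G$ and at most $M$ tests, there is a linear network $H$ with at most $m$ links such that $\operatorname{cap}(H)\le\operatorname{cap}(G)$ and*
$$\Pi_H(D/\lambda)\le\Pi_G(D)\le\Pi_H(\lambda D)$$
*for each of these tests $D$.*

*Proof.* **Grouping the tests.** Put $A\triangleq3^{kM}$, $\Gamma_0\triangleq1$, and $\Gamma_{h+1}\triangleq(10AR\,\Gamma_h^M/\varepsilon)^{kM}$. Sort the tests by scale. There are fewer than $M$ ratios of consecutive scales. So for some $h<M$, none of them lies in $(\Gamma_h,\Gamma_{h+1}]$.

Put $n\triangleq\Gamma_{h+1}$, and cut the list at the ratios exceeding $n$. This gives groups $r=1,2,\dots$ in increasing order. Scales within a group differ by a factor of at most $\Gamma_h^M$, and scales in different groups differ by a factor greater than $n$. Let $v_r$ be the least scale in group $r$, and put
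$$\eta_r\triangleq\frac{\varepsilon v_r}{4(A+1)}.$$

Collect the potentials of all the tests in a vector $y(x)$, which has at most $kM$ coordinates. A coordinate belongs to the group of its test. Change the unit of length so that all lengths, potentials, and numbers $\eta_r$ are integers.

**Subdivision.** Let $Q\ge1$ be an integer bounding all lengths and all absolute increments. Replace each link $e$ by a path that has one segment for each group. Each segment consists of pieces $q=1,\dots,Q$, with the orientation and capacity of $e$.

Piece $q$ of segment $r$ has *type* $(r,a)$, where $a$ is the following vector. Its coordinate $a^\kappa$ is $\operatorname{sign}\xi_e^\kappa$ if $\kappa$ belongs to group $r$ and $q\le|\xi_e^\kappa|$. It is zero otherwise. These vectors sum to $\xi_e$, so $y$ extends to the new nodes with increment $a$ on each piece. Each coordinate stays between its values at the two ends of $e$. Call piece $q$ *priced* if $q\le t_e$.

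**Covering and contraction.** For each type $(r,a)$, introduce a counter $z_{r,a}\in\{0,\dots,\eta_r-1\}$. Let $Z$ be the set of all counter vectors. The cover has nodes $(x,z)$, with $z\in Z$. A piece of type $(r,a)$ from $x$ to $x'$ has one copy for each $z$. The copy runs from $(x,z)$ to $(x',z')$, where $z'$ is obtained by adding one to $z_{r,a}$ modulo $\eta_r$. It has capacity $u_e/|Z|$, and it *wraps* if $z_{r,a}=\eta_r-1$. Its length is $\eta_r$ if it wraps and the piece is priced, and zero otherwise.

The vector
$$y(x)-\sum_{r,a}z_{r,a}\,a$$
has increment $\eta_ra$ on wrapping copies and increment zero on all other copies. Round its coordinates in group $r$ down to multiples of $\eta_r$, and call the result $Y(x,z)$. Rounding does not change these increments. In group $r$, each coordinate of $Y$ differs from that of $y$ by at most $(A+1)\eta_r=\varepsilon v_r/4$. It therefore takes at most $10AR\,\Gamma_h^M/\varepsilon$ values.

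Form $H$ by identifying inner nodes with equal $Y$ and deleting loops. Then $H$ has at most $n$ inner nodes, and its terminal capacity is that of $G$.

**Upper bound.** Let $D$ be in group $r$, with dual solution $\ell$. On each link of $H$, let $\hat\ell$ be the maximum over $i$ of $[\text{increment of }Y^{D,i}]$. A route from $i$ to $j$ has $\hat\ell$-length at least $D_{ij}-\varepsilon v_r/2$. So $\hat\ell$ is feasible in (2) for $D/\lambda$.

Now $\hat\ell$ is either zero or $\eta_r$. It is nonzero only on wrapping copies of pieces $q\le\ell_e$ in segment $r$. Priced pieces contribute nothing to (2). Link $e$ has at most $(\ell_e-t_e)^+$ other such pieces, and each contributes at most
$$\frac{|Z|}{\eta_r}\cdot\frac{u_e}{|Z|}\cdot\eta_r=u_e .$$
Thus $\Pi_H(D/\lambda)\le\Pi_G(D)$.

**Lower bound.** Take an optimal flow for $D$ that uses only routes with $t(P)\le D_P$ and $D_P>0$. Spread each $f_P$ equally over the $|Z|$ lifts of $P$ to the cover. This respects capacities. For every group $r'$, the length that a lift accumulates in segments $r'$ averages to $t(P)$.

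The fraction of lifts with positive length in some group $r'>r$ is therefore at most
$$\sum_{r'>r}\frac{t(P)}{\eta_{r'}}\le\frac{4M(A+1)R}{\varepsilon n}\le\frac\varepsilon3 .$$
Discard these lifts. The others become walks in $H$, which we shorten to routes. A route has at most $n+1$ links. Its length in groups below $r$ is thus at most $(n+1)\eta_{r-1}\le\varepsilon v(D)/2$, or zero if $r=1$. At rewards $\lambda D$, each unit of $f_P$ consequently earns at least
$$(1-\varepsilon/3)(1+\varepsilon/2)D_P-t(P)\ge D_P-t(P).$$

Finally, merge parallel links of equal length, treating ports with the same name as the same endpoint. At most $m\triangleq(M+1)(\Gamma_M+k)^2$ links remain. ∎

A second cover turns a small profit into an exactly zero profit. The loss involved does not depend on the size of the network.

**Lemma 4.2 (Removing small profits).** *Let $G$ be a rational linear network. Let $D^1,\dots,D^N$ be tests with $\Pi_G(D^h)\le s\,v(D^h)$. There is a rational linear network $G'$ such that $\operatorname{cap}(G')\le\operatorname{cap}(G)$, $\Pi_{G'}(D^h/\lambda)=0$ for all $h$, and*
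$$\Pi_G(D)-\frac{2kNs}{\varepsilon}\max D\le\Pi_{G'}(D)\le\Pi_G(D)\quad\text{for all }D\ge0.$$

*Proof.* For each potential $\kappa=(h,i)$, put
$$\theta_e^\kappa\triangleq\operatorname{sign}(\xi_e^\kappa)\big([\xi_e^\kappa]-t_e\big)^+,\qquad \eta_\kappa\triangleq\varepsilon v(D^h)/2 .$$
Then $[\xi_e^\kappa-\theta_e^\kappa]\le t_e$ and $\sum_eu_e|\theta_e^\kappa|\le s\,v(D^h)$. Change units so that these numbers are integers.

Form a cover with counters $z_\kappa\in\{0,\dots,\eta_\kappa-1\}$. The copies of link $e$ add $\theta_e^\kappa$ to each $z_\kappa$ modulo $\eta_\kappa$. They have length $t_e$ and share the capacity $u_e$ equally. Flows can be lifted and projected, so the cover has the same profit function as $G$.

Delete every copy on which some $z_\kappa+\theta_e^\kappa$ falls outside $[0,\eta_\kappa)$. The capacity deleted is at most
$$\sum_\kappa\sum_e\frac{u_e|\theta_e^\kappa|}{\eta_\kappa}\le\frac{2kNs}\varepsilon .$$
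On each remaining link, $y^\kappa-z_\kappa$ has increment $\xi^\kappa_e-\theta_e^\kappa$. Hence every remaining route from $i$ to $j$ has length at least $D^h_{ij}-\varepsilon v(D^h)/2$. No such route is profitable at $D^h/\lambda$. ∎

## 5 Equivalence at all scales

An *$(m,\omega)$-sequence* is a finite sequence of linear networks $H_j$, together with numbers $U_j$, such that:

* $U_{j+1}\ge2U_j$;
* $H_j$ has at most $m$ links, with capacities in $[\omega U_j,U_j]$;
* every route of $H_j$ has positive length.

We first replace $G$ by the union of such a sequence, which may be arbitrarily long. We then compress the union.

**Lemma 5.1 (Splitting by flow scale).** *There are constants $m$ and $\omega>0$ with the following property. For every rational linear network $G$ with positive lengths and every $\nu>0$, there is an $(m,\omega)$-sequence whose union $G'$ satisfies*
$$\Pi_{G'}(D/\lambda^6)\le\Pi_G(D)\le\Pi_{G'}(\lambda^6D)$$
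*for all tests with $v(D)\le\nu$.*

*Proof.* Call $s(D)\triangleq\Pi_G(D)/v(D)$ the *volume* of $D$. For a fixed shape, the volume is nondecreasing in the scale, and it is zero at small scales. Among the tests of each shape with scale at most $\nu$, keep the following:

* the largest test of volume zero;
* for each integer $l$, the smallest and the largest test with volume in $[\lambda^l,\lambda^{l+1})$, if there are any.

These tests form a finite set $\mathcal T$. In every network, profit divided by scale is nondecreasing along a shape. It therefore suffices to prove the claim on $\mathcal T$, with $\lambda^5$ in place of $\lambda^6$.

At most $N_1\triangleq6N/\varepsilon$ members of $\mathcal T$ have volume in any interval $[s,2s)$. So the volumes below $s$ sum to at most $2N_1s$.

For each $D\in\mathcal T$ of positive volume, there is a flow $f^D$ of mass at most $s(D)/\varepsilon$ that earns at least $\Pi_G(D)$ at rewards $\lambda D$. To see this, take an optimal flow for $D$ that uses only profitable routes. If its mass exceeds $s(D)/\varepsilon$, scale it down to that mass. Each unit earns at least $\varepsilon v(D)$ at rewards $\lambda D$.

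Let $L\triangleq1/\varepsilon$, and let $B$ be the least power of two exceeding $48kNR/\varepsilon^2$. For each integer $j$, define the *window*
$$W_j\triangleq\{D\in\mathcal T:\ B^j\le s(D)<B^{j+L}\}.$$
For each nonempty window, modify $G$ in four steps.

1. Reduce each capacity to its largest load under the flows $f^D$, $D\in W_j$, and delete unused links. The terminal capacity is now at most $U_j\triangleq4N_1B^{j+L}/\varepsilon$. For $D\in W_j$, the profit at $\lambda D$ is still at least $\Pi_G(D)$.

2. For each shape, take the largest member of $\mathcal T$ with volume below $B^{j-1}$. Apply Lemma 4.2 to these $N$ tests. For $D\in W_j$, the profit at $\lambda D$ falls by at most $4kNR\,v(D)B^{j-1}/\varepsilon\le\varepsilon\Pi_G(D)/4$.

3. Apply Lemma 4.1 to the following tests: $D/\lambda$ for the tests of step 2, and both $D$ and $\lambda D$ for each $D\in\mathcal T$ with $B^{j-1}\le s(D)<B^{j+L+1}$. The number of these tests is bounded by a constant $M$. So the resulting network has at most a constant number $m$ of links.

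4. Reduce all capacities exceeding $U_j$ to $U_j$, which changes no profit. Delete the links with capacity below $\omega U_j$, where $\omega\triangleq\varepsilon^2/(32mRN_1B^L)$. For $D\in W_j$, the profit at $\lambda^2D$ falls by at most $2m\omega U_jRv(D)\le\varepsilon\Pi_G(D)/4$.

The resulting network $H_j$ satisfies, for $D\in\mathcal T$,

$$\begin{aligned}
\Pi_{H_j}(\lambda^2D)&\ge\Pi_G(D)/\lambda&&\text{if }D\in W_j,\\
\Pi_{H_j}(D/\lambda^2)&=0&&\text{if }s(D)<B^{j-1},\\
\Pi_{H_j}(D/\lambda^2)&\le\Pi_G(D)&&\text{if }B^{j-1}\le s(D)<B^{j+L+1},\\
\Pi_{H_j}(D/\lambda^2)&\le Rv(D)U_j&&\text{always.}
\end{aligned}$$

The second line, applied to shapes with a single positive entry, shows that all routes have positive length. Multiply all capacities by $\varepsilon$. This gives an $(m,\omega)$-sequence, with union $G'$.

Tests of volume zero satisfy the claim by the second line. Now suppose that $B^h\le s(D)<B^{h+1}$. Then $D$ lies in exactly $L$ windows, so $\Pi_{G'}(\lambda^2D)\ge\Pi_G(D)/\lambda$.

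At rewards $D/\lambda^2$, the indices $j\ge h+2$ contribute nothing to $\Pi_{G'}$. Each of the $L+2$ indices with $h-L\le j\le h+1$ contributes at most $\varepsilon\Pi_G(D)$. The smaller indices together contribute at most $8RN_1B^{h-1}v(D)\le\varepsilon\Pi_G(D)$. Hence
$$\Pi_{G'}(D/\lambda^2)\le(1+3\varepsilon)\Pi_G(D)\le\lambda^3\Pi_G(D).$$
Moving the outer factors into the arguments completes the proof. ∎

Simply placing the networks $H_j$ on the same nodes would fail. A short link of a later network could bypass a bottleneck of an earlier one. The next proof first cuts each network into parts, and superimposes only parts that are far apart in both capacity and length.

**Lemma 5.2 (Superposition).** *Let $G'$ be the union of an $(m,\omega)$-sequence. There is a linear network $H$, whose number of inner nodes is bounded in terms of $m,\omega,k,\varepsilon$, such that every test satisfies*
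$$\Pi_H(D)\le\Pi_{G'}(\lambda^2D),\qquad\Pi_{G'}(D)\le\Pi_H(\lambda^3D).$$

*Proof.* Let $\Lambda\ge2$ be a large number, chosen below in terms of $m,\omega,k,\varepsilon$. Split the sequence into $\lceil\log_2\Lambda\rceil$ interleaved subsequences. We may treat these separately and take the union of the results. So assume that $U_{j+1}\ge\Lambda U_j$. Number the inner nodes of each $H_j$ using labels from $1,\dots,2m$.

**Parts.** For an ordered terminal pair $p$, let $\delta_j(p)$ be the length of a shortest $p$-route in $H_j$, rounded up to a power of $\lambda$. It is $\infty$ if there is no such route. Put
$$\alpha_j(p)\triangleq\min_{j'\ge j}\delta_{j'}(p),$$
with value $\infty$ after the last index. Call $p$ *useful* for $j$ if $\alpha_j(p)<\alpha_{j+1}(p)$. In that case, $\alpha_j(p)=\delta_j(p)$ and $\alpha_{j+1}(p)\ge\lambda\alpha_j(p)$.

Let $\Phi\triangleq2mR/\varepsilon$. Associate with each useful pair $p$ the interval $[\alpha_j(p),\Phi\alpha_{j+1}(p)]$. Each connected component $[\alpha,\Phi\beta]$ of the union of these intervals, where $\beta=\infty$ is allowed, defines a *part* $K$ of $H_j$. To form $K$, delete from $H_j$ all links longer than $\beta$, and add $\varepsilon\alpha/m$ to each remaining length.

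Write $\alpha_K$ and $\beta_K$ for the two numbers, and $Q_K$ for the set of pairs whose intervals form the component. Each $H_j$ has at most $k^2$ parts, and each of them satisfies $\Pi_K\le\Pi_{H_j}$.

The *type* of $K$ consists of $Q_K$ and the list of which pairs of node labels or terminal names are joined by a link. There are at most $2^{k^2+(2m+k)^2}$ types.

**Parts of one type drift apart.** Let $K_1,K_2,\dots$ be the parts of one type, ordered by their indices $j_1<j_2<\cdots$. Let $Q$ be their common set of pairs. We claim that

$$\alpha_{K_{l+h}}\ge\Phi^2\beta_{K_l},\qquad h\triangleq k^2+\lceil(k^2+1)\log_\lambda\Phi\rceil, \tag{4}$$

whenever $K_{l+h}$ exists.

For $p\in Q$, write $a_l(p)\triangleq\alpha_{j_l}(p)$ and $b_l(p)\triangleq\alpha_{j_l+1}(p)$. Then $a_{l+1}(p)\ge b_l(p)\ge\lambda a_l(p)$. In particular, $\beta_{K_l}=\max_pb_l(p)$ is finite unless $K_l$ is the last part. For $g\ge1$, let
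$$Q_g\triangleq\{p\in Q:\ a_{l+g}(p)\ge\beta_{K_l}\Phi^{1-g}\}.$$
The set $Q_1$ is nonempty, and $Q_g\subseteq Q_{g+1}$. Suppose that $Q_g\ne Q$. The intervals of $K_{l+g}$ have a connected union, so some $p\notin Q_g$ satisfies $\Phi b_{l+g}(p)\ge\beta_{K_l}\Phi^{1-g}$. This pair belongs to $Q_{g+1}$. Thus $Q_{k^2}=Q$. Every further step multiplies each $a(p)$ by at least $\lambda$, which proves (4).

**Construction.** For each type, divide the parts $K_l$ into *families* according to $l$ modulo $2h$. Within each family, identify inner nodes that have the same label. Let $H$ be the union of the resulting networks. The number of families is at most a number $C$ that depends only on $m,k,\varepsilon$. So $H$ has at most $2mC$ inner nodes. Now fix
$$\Lambda\triangleq\frac{2mR(C+k^2)}{\varepsilon^2\omega}.$$

**Active networks.** Fix a test $D$, with scale $v$. Call $j$ *active* if $\delta_j(p)\le D_p$ for some $p$. The positive rewards are powers of $\lambda$, so an inactive $H_j$ has zero profit at $D$. An active one satisfies $\Pi_{H_j}(\lambda D)\ge\varepsilon\omega vU_j$.

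Let $j^*$ be the last active index, and put $U\triangleq U_{j^*}$. Put $U\triangleq0$ if no index is active. The networks before $j^*$ have total capacity at most $2mU/\Lambda$. Routes that use their links can therefore earn at most
$$\rho\triangleq2mRvU/\Lambda .$$
By the choice of $\Lambda$, we have $(C+k^2)\rho=\varepsilon^2\omega vU$.

**Superposition adds little profit.** We claim that

$$\Pi_H(D)\le\sum_K\Pi_K(D)+C\rho. \tag{5}$$

Consider one family. A member with $\alpha_K\ge\Phi v/2$ has all its lengths at least $Rv$, so no profitable route uses it. If all members are of this kind, the family earns nothing. Otherwise, let $K_l$ be the last member with $\alpha_{K_l}<\Phi v/2$. Routes lying entirely in $K_l$ earn at most $\Pi_{K_l}(D)$.

Suppose that a profitable $p$-route uses an earlier member. Then $l>2h$ and $D_p\ge v$. Every part of this type has a $p$-route. This includes $K_{l-h}$, which belongs to a different family. By (4), that route has length at most $m\beta_{K_{l-h}}\le v$ in $H_{j_{l-h}}$. So $j_{l-h}$ is active, and all earlier members of our family have indices below $j^*$. Routes that use them earn at most $\rho$. This proves (5).

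If no index is active, then $\Pi_{G'}(D)=0$, and (5) gives $\Pi_H(D)=0$. Assume from now on that $j^*$ exists.

**One part of $H_{j^*}$ carries its profit.** Consider the pairs $p$ with $\delta_{j^*}(p)\le D_p$. Each satisfies $D_p<\alpha_{j^*+1}(p)$, because $j^*$ is the last active index. Each is therefore useful for $j^*$, and its interval contains $[D_p,\Phi D_p]$, which contains $Rv$. So all these pairs belong to one part $K^*$, and $\alpha_{K^*}\le D_p\le\beta_{K^*}$.

Every $p$-route of $H_{j^*}$ of length at most $D_p$ survives in $K^*$, with its length increased by at most $\varepsilon D_p$. Hence

$$\Pi_{K^*}(\lambda D)\ge\Pi_{H_{j^*}}(D),\qquad\Pi_{K^*}(\lambda^2D)\ge\varepsilon\omega vU. \tag{6}$$

Any other part $K$ of $H_{j^*}$ has zero profit at $D$. Indeed, a profitable route would belong to one of the pairs $p$ just considered. If $\alpha_K>\Phi\beta_{K^*}$, then every link of $K$ is longer than $\beta_{K^*}\ge D_p$. If $\Phi\beta_K<\alpha_{K^*}$, then a $p$-route in $K$ would give $\delta_{j^*}(p)\le\lambda m\beta_K<\alpha_{K^*}$, which is impossible.

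It follows that $\sum_K\Pi_K(D)\le\Pi_{H_{j^*}}(D)+k^2\rho$. Together with (5), this gives
$$\Pi_H(D)\le\Pi_{H_{j^*}}(D)+\varepsilon^2\omega vU\le\lambda\,\Pi_{H_{j^*}}(\lambda D)\le\Pi_{G'}(\lambda^2D).$$
Finally, $H$ contains $K^*$. So (6) gives
$$\Pi_{G'}(D)\le\Pi_{H_{j^*}}(D)+\rho\le\lambda\,\Pi_{K^*}(\lambda^2D)\le\Pi_H(\lambda^3D).\qquad∎$$

**Proposition 5.3.** *There is a constant $n_0$ with the following property. For every rational linear network $G$ with positive lengths and every $\nu>0$, there is a linear network $H$ with at most $n_0$ nodes such that*
$$\Pi_H(D)\le\Pi_G(\lambda^{11}D),\qquad\Pi_G(D)\le\Pi_H(\lambda^{11}D)$$
*for all admissible $D$ with $\max D\le\nu$.*

*Proof.* Apply Lemma 5.1 with the bound $\lambda^9\nu$, and then Lemma 5.2. Rejoin the ports into terminals. Both inequalities then hold, with exponent 9, for all tests of scale at most $\lambda\nu$.

For admissible $D$, round each $D^r$ up to a test $\tilde D^r\le\lambda D^r$. Applying Lemma 3.1 once in each network gives
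$$\Pi_H(D)\le\sum_r\Pi_H(\tilde D^r)\le\sum_r\Pi_G(\lambda^{10}D^r)\le\Pi_G(\lambda^{11}D).$$
The other inequality is symmetric. ∎

For the size, note that $N$ and $M$ are at most exponential in a polynomial of $k/\varepsilon$. Lemma 4.1 adds two exponentials, and the number of types in Lemma 5.2 adds one more. This gives the bound stated in Section 2.

## 6 Convex costs and infinite networks

Put $\mu\triangleq\lambda^{11}$. Let $\mathcal F$ be the set of functions that are $\mu$-equivalent to $F_H$ for some network $H$ with cost laws and at most $n_0$ nodes.

Recall that $F_q$ *epi-converges* to $F$ if two conditions hold [14, Chapter 7]. First, $F(d)\le\liminf F_q(d_q)$ whenever $d_q\to d$. Second, every $d$ is the limit of some sequence $d_q$ with $F_q(d_q)\to F(d)$. Epi-limits are lower semicontinuous. An increasing sequence of lower semicontinuous functions epi-converges to its supremum.

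**Lemma 6.1.** *The set $\mathcal F$ is closed under epi-convergence.*

*Proof.* Let $F_q$ epi-converge to $F$, with $F_q$ $\mu$-equivalent to $F_{H_q}$. Merge parallel links, and give each absent link the law that is infinite away from zero. All the $H_q$ then live on the same complete graph.

Pass to a subsequence along which every law $c_e^q$ converges in $[0,\infty]$ at every rational point. Put $c_e(0)\triangleq0$. For $x>0$, let $c_e(x)$ be the supremum of these limits over the rationals in $[0,x)$. This is a cost law. By monotonicity,
$$\limsup c_e^q(\theta x)\le c_e(x)\ \ \text{for }0<\theta<1,\qquad c_e(x)\le\liminf c_e^q(x_q)\ \ \text{if }x_q\to x .$$

Let $H$ have these laws. The first inequality gives $\limsup F_{H_q}(\theta d)\le F_H(d)$. Optimal flows can be taken as sums of path flows of total amount at most $\|d\|_1$. So the second inequality and compactness give $F_H(d)\le\liminf F_{H_q}(d_q)$ whenever $d_q\to d$. Therefore
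$$F(\theta d/\mu)\le\liminf F_q(\theta d/\mu)\le\limsup F_{H_q}(\theta d)\le F_H(d).$$
Letting $\theta\uparrow1$ gives $F(d/\mu)\le F_H(d)$. Conversely, choose $d_q\to d$ with $F_q(d_q)\to F(d)$. Then $F_H(d/\mu)\le\liminf F_{H_q}(d_q/\mu)\le F(d)$. ∎

*Proof of Theorem 2.2.* First let $G$ be a rational linear network with positive lengths. Let $F_G^\nu$ be the supremum in (3), restricted to $\max D\le\nu$. This is the cost function of $G$ after adding an uncapacitated link of length $\nu$ for every ordered pair of terminals.

Take $H$ from Proposition 5.3. Then
$$F_H^\nu(d)\ge\sup_{\max D\le\nu/\mu}\ \langle D,d\rangle-\Pi_G(\mu D)=F_G^\nu(d/\mu),$$
and the same holds with $G$ and $H$ exchanged. So $F_G^\nu\in\mathcal F$. Since $F_G^\nu\uparrow F_G$ as $\nu\to\infty$, Lemma 6.1 gives $F_G\in\mathcal F$.

We now apply Lemma 6.1 three more times.

1. Arbitrary nonnegative lengths are limits of positive rational ones. The cost functions converge uniformly on their common closed domain.
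2. Infinite capacities can be replaced by capacities $q\to\infty$. This leaves the cost unchanged when $\|d\|_1\le q$. A finite-valued piecewise linear law is a bundle of parallel linear links, so all such laws are now covered.
3. Every cost law is an increasing limit of such laws. The optimal costs increase to $F_G$, by compactness of the flows.

Hence $F_G\in\mathcal F$ for every finite network with cost laws. Finally, choose the internal parameter $\varepsilon$ so that $\lambda^{11}$ is at most the prescribed factor. ∎

*Proof of Theorem 2.1.* We begin with planning horizon truncations, as in [13]. Take finite sets $T\subseteq\mathcal N_q\uparrow\mathcal N$. Keep the arcs that meet $\mathcal N_q$, merge all other nodes into a node $o$, and impose flow balance only on $\mathcal N_q$. Replace each $c_e$ by nonnegative, piecewise linear, convex minorants that increase to $c_e$.

The resulting value functions $V_q$ are polyhedral, and $V_q\le V_{q+1}\le V$. Suppose that $\sup_qV_q(d)<\infty$. Then the optimal flows have a cluster point in $\prod_e[0,u_e]$. It is feasible because degrees are finite, and it costs at most $\sup_qV_q(d)$. Hence $V_q\uparrow V$.

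Let $d^q$ minimize $V_q(z)-\pi\cdot z+\|z\|^2/2$. Then $\pi^q\triangleq\pi-d^q$ is a subgradient of $V_q$ at $d^q$. The minimum is at most $V(0)$, so the points $d^q$ are bounded. Any cluster point $z$ satisfies
$$V(z)-\pi\cdot z+\|z\|^2/2\le V(0)\le V(z)-\pi\cdot z .$$
It follows that $d^q\to0$, $\pi^q\to\pi$, and $V_q(d^q)\to V(0)$. Consequently, the functions
$$\hat V_q(d)\triangleq V_q(d^q+d)-V_q(d^q)-\pi^q\cdot d$$
epi-converge to $\hat V$.

Split the arcs of the $q$th truncation into parallel linear arcs, and take an optimal flow for $d^q$. By linear programming duality, there are complementary node prices that equal $\pi^q$ on $T$ and zero at $o$. Give the residual arcs their reduced costs, which are nonnegative. The resulting linear network, with terminals $T\cup\{o\}$, has cost function exactly $\hat V_q$. So $\hat V_q$ belongs to the class $\mathcal F$ for $k+1$ terminals. By Lemma 6.1, so does $\hat V$. ∎

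## 7 Application to an infinite-horizon shortest path problem

Suppose that $\mathcal G$ is the tail of a larger problem. Let $\Psi(d)$ be the cost of the remaining decisions when they deliver $d$ to the terminals. By Theorem 2.1, the optimal value $\inf(\Psi+V)$ lies between the two values
$$\inf_d\ \Psi(d)+V(0)+\pi\cdot d+F_H\big((1+\varepsilon)^{\pm1}d\big),$$
where the balancing supply at $o$ is suppressed. The same $H$ serves for every $\Psi$.

Consider in particular the model in [13, Section 6]. Period $n$ has a set $S_n$ of at most $K$ nodes. Arcs run from $S_n$ to $S_{n+1}$, and every node has an outgoing arc. Supplies are positive and total $\beta^*<1$. Capacities equal one. An arc leaving $S_n$ has cost $\gamma^{n-1}f_e$, where $0<\gamma<1$ and $f_e$ is continuous, convex, and nondecreasing, with $f_e(0)=0$. The costs at capacity are summable. Let $V^*$ be the optimal value.

**Corollary 7.1.** *Suppose that $(1+\varepsilon)^2\beta^*\le1$, and that $f_e(\theta x)\le\theta^qf_e(x)$ whenever $\theta\ge1$ and $\theta x\le1$. For every period $\tau$, the network from period $\tau$ onward can be replaced by a constant cost and a network with at most $n(K,\varepsilon)$ nodes, so that the optimal value $W$ of the resulting finite problem satisfies*
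$$V^*\le W\le(1+\varepsilon)^{2q}V^*.$$
*The optimal decisions of the finite problem before period $\tau$ extend to an infinite-horizon flow of cost at most $W$.*

*Proof.* Take $T=S_\tau$, and count the supplies of $S_\tau$ as part of $d$. In the tail, lowering supplies while keeping each node's splitting proportions lowers every arc flow. Hence $V$ is minimized at $0$, and we may take $\pi=0$.

Use the replacement cost $V(0)+F_H((1+\varepsilon)d)$. It lies between $V(d)$ and $V((1+\varepsilon)^2d)$. For any $d$ that the earlier periods can deliver, all arc flows are at most $\beta^*$. We may therefore multiply an optimal tail flow by $(1+\varepsilon)^2$, and then lower the nonterminal supplies to their original values. This gives $V((1+\varepsilon)^2d)\le(1+\varepsilon)^{2q}V(d)$. Both claims follow, because $\Psi\ge0$. ∎

The size bound does not involve $\gamma$, $\tau$, the supplies, or the costs. In contrast, a truncation can need on the order of $1/(1-\gamma)$ periods to capture even half of the optimal cost.

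## 8 Lower bounds and infinite hypernetworks

We first show that the dependence on $\varepsilon$ is necessary, even though $H$ may use arbitrary cost laws. For replacements restricted to one power law, see [8].

**Proposition 8.1.** *In the directed case of Theorem 2.2, three terminals can require $\Omega(\varepsilon^{-1/18})$ nodes. In particular, exact equivalents of bounded size do not exist.*

*Proof.* Let the terminals be $1,2,o$. For $A\subseteq\{1,\dots,L\}^2$, build a network with one node for each $a\in A$. This node has incoming arcs from terminals 1 and 2, of lengths $a_1$ and $a_2$, and a zero-length arc to $o$. All capacities are one. With price zero at $o$, the conjugate of the cost function is
$$E_A(y)=\sum_{a\in A}\max\{0,\ y_1-a_1,\ y_2-a_2\}.$$
For integer $y\in[0,L]^2$, the difference $E_A(y+(1,1))-E_A(y)$ counts the points $a\in A$ with $a_1\le y_1$ or $a_2\le y_2$. These counts determine $A$. So the $2^{L^2}$ functions $E_A$ are at mutual uniform distance at least one on $[0,L+1]^2$.

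Let $\varepsilon\le1/(8L^3)$. The conjugate $E_H$ of a $(1+\varepsilon)$-equivalent network is within $1/4$ of $E_A$ on this square. Place $H$ on the complete graph with $n$ nodes and $m\le n^2$ arcs. We may cap its arc flows at $2L^2$ without changing $F_H$. By finite network duality [3, Chapter 9],
$$E_H(y)=\min_Y\sum_{(i,j)}c_{ij}^*(Y_i-Y_j),$$
where $Y$ ranges over extensions of the terminal prices with values in $[0,L+1]$. Each conjugate $c_{ij}^*$ is convex and $2L^2$-Lipschitz, and vanishes on $(-\infty,0]$.

Convex $\Lambda$-Lipschitz functions on $[0,w]$ that vanish at zero can be covered by $\exp O(\sqrt{\Lambda w/\delta})$ uniform balls of radius $\delta$ [5]. Take $\delta=1/(8m)$. Distinct sets $A$ must then give distinct $m$-tuples of balls. Therefore $L^2=O(m\sqrt{mL^3})$, and $n=\Omega(L^{1/6})$. Taking $L$ of order $\varepsilon^{-1/3}$ proves the claim. ∎

In a hypernetwork, one unit of flow on a hyperarc draws fixed amounts from finitely many tails and delivers fixed amounts, called gains, to finitely many heads. The duality results of [13] extend to this model. Theorem 2.1 does not, even if we place no bound on the finite size or on the constant factor.

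**Theorem 8.2 (Hypernetworks).** *There is a countable hypernetwork with three terminals, finite degrees, zero supplies, finite capacities, and linear costs that are summable at capacity, with the following property. Its value function is not $\mu$-equivalent to that of any finite hypernetwork with cost laws, for any $\mu\ge1$. Every hyperarc in it has one tail and at most two heads, whose gains sum to one.*

*Proof.* Let the sequence $p_n$ take every rational value in $(0,1)$ infinitely often, and put $u_n\triangleq2^{-n^2}$. The nodes are $(i,n)$, for $i\in\{0,1,2\}$ and $n\ge1$. The terminals are the three nodes with $n=1$.

Add zero-cost arcs $(0,n)\to(0,n+1)$, and $(i,n+1)\to(i,n)$ for $i=1,2$, each with capacity $\sum_{l>n}u_l$. Hyperarc $n$ has tail $(0,n)$ and heads $(1,n)$ and $(2,n)$, with gains $p_n$ and $1-p_n$. Its capacity and its unit cost both equal $u_n$.

The arc capacities tend to zero, so no flow is exchanged with infinity. With $a_n\triangleq(1,-p_n,p_n-1)$, we obtain
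$$V(d)=\min\Big\{\sum_lu_lx_l:\ d=\sum_lx_la_l,\ \ 0\le x_l\le u_l\Big\}.$$
Suppose that $V(d)\le2u_n^2$. Then an optimal $x$ has $x_l\le2u_n^2/u_l$ for $l<n$, and $x_l\le u_l$ for $l>n$. These bounds sum to $o(u_n)$. So $d$ lies within $o(u_n)$ of the ray through $a_n$, uniformly in $d$.

Now let $H$ be a finite hypernetwork that is $\mu$-equivalent to $V$. Its nonnegative flows that balance at the nonterminal nodes form a polyhedral cone. Let $J$ be the number of extreme rays of this cone. We have $F_H(u_na_n/\mu)\le V(u_na_n)\le u_n^2$. So some flow of cost at most $2u_n^2$ has terminal vector $u_na_n/\mu$.

Write this flow as a sum of at most $J$ flows on extreme rays. Cost laws are nondecreasing, so each summand costs at most $2u_n^2$. One summand has a terminal vector $d_n$ with $\|d_n\|\ge u_n/(\mu J)$. It satisfies
$$V(d_n/\mu)\le F_H(d_n)\le2u_n^2 .$$
Hence the angle between $d_n$ and $a_n$ tends to zero. But the vectors $d_n$ have at most $J$ directions, whereas the vectors $a_n$ take each of infinitely many directions infinitely often. This is a contradiction. ∎

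## References

[1] A Andoni, A Gupta, and R Krauthgamer. Towards $(1+\varepsilon)$-approximate flow sparsifiers. In *Proceedings of SODA*, 2014. arXiv:1310.3252.

[2] B S Baker. Approximation algorithms for NP-complete problems on planar graphs. *Journal of the ACM*, 41(1):153–180, 1994.

[3] D P Bertsekas. *Network Optimization: Continuous and Discrete Models*. Athena Scientific, 1998.

[4] C de Boor, K Höllig, and S Riemenschneider. *Box Splines*. Springer, 1993.

[5] E M Bronshtein. $\varepsilon$-entropy of convex sets and functions. *Siberian Mathematical Journal*, 17:393–398, 1976.

[6] Y Chen and Z Tan. On $(1+\varepsilon)$-approximate flow sparsifiers. In *Proceedings of SODA*, 2024. arXiv:2310.07857.

[7] F Dörfler and F Bullo. Kron reduction of graphs with applications to electrical networks. *IEEE Transactions on Circuits and Systems I*, 60(1):150–163, 2013.

[8] Exact incompressibility and an approximation lower bound for three-terminal power-law networks. Preprint, arXiv:2612.22878, 2026.

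[9] R C Grinold. Model building techniques for the correction of end effects in multistage convex programs. *Operations Research*, 31(3):407–431, 1983.

[10] J L Gross and T W Tucker. *Topological Graph Theory*. Wiley, 1987.

[11] T Hagerup, J Katajainen, N Nishimura, and P Ragde. Characterizing multiterminal flow networks and computing flows in networks of small treewidth. *Journal of Computer and System Sciences*, 57(3):366–375, 1998.

[12] L Kalman and R Krauthgamer. Flow metrics on graphs. arXiv:2112.06916, 2021.

[13] S Nourollahi and A Ghate. Duality in convex minimum cost flow problems on infinite networks and hypernetworks. *Networks*, 2017.

[14] R T Rockafellar and R J-B Wets. *Variational Analysis*. Springer, 1998.

[15] A van der Schaft, B Besselink, and A-M Huijzer. Kron reduction of nonlinear networks. arXiv:2403.00400, 2024.

[16] T C Sharkey and H E Romeijn. A simplex algorithm for minimum cost network flow problems in infinite networks. *Networks*, 52(1):14–31, 2008.
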